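# Compressed Sensing via Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian Learning (SBL) was introduced together with an expectation-maximization (EM) algorithm that often outperforms Basis Pursuit in experiments. To our knowledge, this algorithm has never been shown to recover sparse signals from a near-optimal number of measurements. We prove that it does, without modification and from a flat initialization. From $n=O(k\log(em/k))$ Gaussian measurements, it converges linearly to every $k$-sparse vector in $\mathbb R^m$. With orthogonalized measurements it is also stable under noise. For a given support, $(2+\eta)k_*\log(m/n)+O_\eta(k+\log m)$ measurements suffice, where $k_*\le k$ is an explicit function of the magnitudes that equals $k$ only if they all agree. Thus, at small sampling ratios, SBL reaches the Donoho–Tanner threshold to first order in the worst case, and exceeds it for every non-constant distribution of magnitudes. Noiseless recovery persists under arbitrary mixing of the rows and scaling of the columns. The proofs treat EM as a form of Stepwise Regression that accumulates its test statistics over time.

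## 1 Introduction

We wish to recover a vector $x\in\mathbb R^m$ with at most $k$ non-zero entries from
$$y=\Phi x+\epsilon,$$
where $\Phi\in\mathbb R^{n\times m}$ has columns, or features, $\varphi_j$. Throughout, the sampling ratio $\delta=n/m$ is at most $1/2$.

SBL (Tipping, 2001; Wipf & Rao, 2004) models the coefficients as independent $\mathcal N(0,\gamma_j)$ variables and the noise as $\mathcal N(0,\sigma^2I)$. It fits $\gamma$ by maximizing the marginal likelihood, that is, by minimizing
$$y^\top\mathbf C^{-1}y+\log\det\mathbf C,\qquad \mathbf C=\sigma^2I+\Phi\Gamma\Phi^\top,\qquad \Gamma=\operatorname{diag}(\gamma).$$
The EM algorithm for this problem is
$$\mu=\Gamma\Phi^\top\mathbf C^{-1}y,\qquad \gamma_j^+=\mu_j^2+\gamma_j-\gamma_j^2\,\varphi_j^\top\mathbf C^{-1}\varphi_j. \tag{1.1}$$
We keep $\sigma\ge0$ fixed, start from $\gamma_j(0)=\gamma_0>0$ for all $j$, and write $\mu(t)$ for the estimate at iteration $t$. The case $\sigma=0$ is the noiseless algorithm of Wipf & Rao (2004).

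The reputation of SBL rests on three observations. It recovers signals that Basis Pursuit misses, it benefits from unequal magnitudes, and it tolerates correlated features. The objective is non-convex, so results about its global optimum do not explain why (1.1) behaves this way. Ament & Gomes (2021) note the lack of guarantees for EM. They design a coordinate ascent method instead, Relevance Matching Pursuit (RMP), and relate it to Stepwise Regression. Their guarantee for its forward stage rests on coherence and is confined to $k=O(\sqrt n)$.

**Contributions.** We carry the connection with Stepwise Regression over to EM, and prove a version of each observation for the iteration (1.1) itself.

- Theorem 4.2 gives uniform and stable recovery with the optimal order of measurements.
- Theorem 4.3, the main result, gives an explicit leading constant. It is never worse than that of Basis Pursuit, and is about $0.43$ times as large for Gaussian coefficients. For widely spread magnitudes the logarithmic factor disappears.
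- Theorem 4.5 extends the main result to dictionaries whose coherence can be arbitrarily close to one.

## 2 Relevant Work

**Basis Pursuit.** Under the restricted isometry property, $\ell_1$-minimization recovers sparse vectors stably (Candès et al., 2006). For Gaussian matrices with $n/m\to\delta$ and $k/n\to\varrho$, its success probability tends to one below a curve $\varrho_1(\delta)$ and to zero above it. The curve does not depend on the magnitudes, and
$$\varrho_1(\delta)\sim\frac1{2\log(1/\delta)}\qquad(\delta\to0) \tag{2.1}$$
(Donoho & Tanner, 2009; Amelunxen et al., 2014). Other methods are known to cross this curve, including two-step reweighting for certain coefficient laws (Khajehnejad et al., 2010) and message passing with tuned denoisers (Donoho et al., 2013). Daubechies et al. (2010) prove recovery for reweighted least squares with an explicit smoothing schedule. These analyses do not apply to (1.1).

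**Matching Pursuit and Stepwise Regression.** Zhang (2011) proves recovery by Orthogonal Matching Pursuit under restricted isometry. Fletcher et al. (2012) show how a sequential detector gains from unequal magnitudes when their order is known. Fletcher & Rangan (2012) note that this benefit has been observed for both greedy methods and SBL, and ask for it to be quantified. Theorem 4.3 does so for SBL.

**Sparse Bayesian Learning.** Wipf & Rao (2004) identify the global optimum of the noiseless objective with the sparsest solution. Wipf & Rao (2005) exclude other local optima when the magnitudes are sufficiently separated, and argue that equal magnitudes are the hardest case. Wipf (2011) emphasizes the invariance properties of the objective. The reweighted $\ell_1$ algorithm of Wipf & Nagarajan (2008) inherits the guarantees of Basis Pursuit by using it as a first step. Khanna & Murthy (2017) prove support recovery from many measurement vectors. Recent work treats convergence to stationarity (Ollila et al., 2026) and the large-system behavior of stationary points (Xiao & Slock, 2026). We use one measurement vector and control the entire trajectory.

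**Frame Scaling.** When $y=0$ and $\sigma=0$, iteration (1.1) rescales a frame to equalize its leverage scores. The idea of controlling such scalings through an expansion property comes from Kwok et al. (2019) and Franks & Moitra (2020).

## 3 Expectation-Maximization as Stepwise Regression

### 3.1 SBL via Accumulated Tests

Let $\alpha_j=1/\gamma_j$ and $\mathbf C_{-j}=\mathbf C-\gamma_j\varphi_j\varphi_j^\top$, which is invertible for all dictionaries considered below. The sparsity and quality factors of Tipping & Faul (2003) are
$$s_j=\varphi_j^\top\mathbf C_{-j}^{-1}\varphi_j,\qquad q_j=\varphi_j^\top\mathbf C_{-j}^{-1}y.$$
Coordinate ascent keeps feature $j$ exactly when $q_j^2>s_j$. Ament & Gomes (2021) relate this test to the selection rule of Stepwise Regression. EM is driven by the same two quantities.

**Lemma 3.1.** *The iteration (1.1) satisfies*
$$\mu_j=\frac{q_j}{\alpha_j+s_j},\qquad \alpha_j^+=\frac{(\alpha_j+s_j)^2}{\alpha_j+s_j+q_j^2}. \tag{3.1}$$
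*Consequently, with $A_j(t)=\alpha_j(0)+\sum_{u<t}s_j(u)$ and $N_j(t)=\sum_{u<t}q_j(u)^2$,*
$$A_j(t)-N_j(t)\le\alpha_j(t)\le A_j(t). \tag{3.2}$$

*Proof.* By the Sherman–Morrison formula, $\varphi_j^\top\mathbf C^{-1}=\varphi_j^\top\mathbf C_{-j}^{-1}/(1+\gamma_js_j)$. This gives the formula for $\mu_j$ and $\gamma_j^+=\mu_j^2+1/(\alpha_j+s_j)$, hence (3.1). It follows that $\alpha_j+s_j-q_j^2\le\alpha_j^+\le\alpha_j+s_j$. Summing gives (3.2). ∎

A feature can therefore acquire a large variance only once the running sum of $q_j^2$ has nearly caught up with that of $s_j$.

### 3.2 The Noiseless Limit

The following invariances follow by substitution in (1.1).

**Lemma 3.2.** *Let $\sigma=0$, let $W$ be invertible, and let $D$ be invertible and diagonal. If $(\gamma(t),\mu(t))$ is an EM trajectory for $(W\Phi D,Wy)$, then $(D^2\gamma(t),D\mu(t))$ is one for $(\Phi,y)$.*

We next give a heuristic that motivates our main definition. The proofs do not rely on it.

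For small $\delta$, the many features with small variance together act like white noise. All $s_j$ then have a common value $s$, which grows by a factor of about $1+\delta$ per iteration. EM thus sees the statistics that RMP would see at the slowly decreasing noise variance $1/s$.

A relevant feature has $A_j\approx s/\delta$ and $N_j\approx x_j^2s^2/(2\delta)$, so it enters the model when $z=sx_j^2/2$ reaches one. Its unexplained coefficient is $x_j$ before entry and $1/(sx_j)$ afterwards. This unexplained part leaks into the quality factors of the irrelevant features. Summing the leak over time and dividing by $A_j$ gives the function $\psi(z)$ below.

**Definition 3.3 (Effective Sparsity).** Let
$$\psi(z)=\begin{cases}z,&0\le z\le1,\\ (1+\tfrac12\log z)/z,&z>1,\end{cases}\qquad k_*(x)=\sup_{c>0}\sum_j\psi(cx_j^2).$$

The maximum of $\psi$ is one and is attained only at $z=1$. Hence $k_*(x)\le\|x\|_0$, with equality exactly when all non-zero magnitudes agree. If no interval $[2^i,2^{i+1})$ contains more than $M$ magnitudes, then $k_*(x)=O(M)$.

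## 4 Recovery Guarantees

The theorems are proved in the appendix. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\eta$ depends only on $\eta$. Unmarked norms are Euclidean or spectral.

### 4.1 Theoretical Preliminaries

**Definition 4.1.** Let $G=\Phi^\top\Phi$.

- $\Phi$ is a *tight frame* if $\Phi\Phi^\top=\delta^{-1}I$.
- Its *restricted isometry constant* of order $l$ is $\max_{|U|\le l}\|G_{UU}-I\|$.
- It is *spread* if, for each $j$, at least $2m/3$ indices $i\ne j$ satisfy $G_{ij}^2\ge1/(100n)$.

The last condition prevents the dictionary from splitting into nearly orthogonal parts. We write $Z$ for an $n\times m$ matrix of independent standard Gaussians, and $\Phi_Z=\delta^{-1/2}(ZZ^\top)^{-1/2}Z$ for the tight frame obtained by orthogonalizing its rows. By Lemma 3.2, noiseless EM has the same iterates on $(Z,Zx)$ and on $(\Phi_Z,\Phi_Zx)$.

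### 4.2 Uniform Recovery with Noise

**Theorem 4.2.** *Let $\Phi$ be a spread tight frame whose restricted isometry constant of order $3k$ is at most a sufficiently small absolute constant. Let $x$ be $k$-sparse and $y=\Phi x+\epsilon$. Run EM with $\sigma\ge C\|\epsilon\|/\sqrt k$ and $\gamma_0\ge\|x\|_\infty^2+\sigma^2$.*

*(a) If $\sigma=0$ and $\epsilon=0$, then $\gamma_j(t)\to x_j^2$ for all $j$, and*
$$\|\mu(t)-x\|^2\le Ck\gamma_0\,\delta^{-2}(1+\delta/2)^{-t}.$$

*(b) If $\sigma>0$, then for every $t\ge C\delta^{-1}\log(\gamma_0/(\delta\sigma^2))$,*
$$\frac1t\sum_{u=t}^{2t-1}\|\mu(u)-x\|^2\le Ck\sigma^2.$$

*If $n\ge Ck\log(em/k)$, then $\Phi_Z$ satisfies the hypotheses with probability at least $1-e^{-cn}$.*

With the smallest admissible $\sigma$, the averaged iterate in (b) has error $O(\|\epsilon\|)$, as does the limit of the iterates if it exists. This matches the guarantee of Candès et al. (2006). The initialization requires only an upper bound on the magnitudes, and overestimating it costs logarithmically many iterations.

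### 4.3 Phase Transitions

**Theorem 4.3.** *Fix $\eta>0$ and a set $\mathcal S$ of $k$ indices. With probability at least $1-e^{-n/C_\eta}$ over $Z$, the following holds. For every $x$ supported in $\mathcal S$ with*
$$n\ \ge\ (2+\eta)\,k_*(x)\log(m/n)+C_\eta(k+\log m), \tag{4.1}$$
*and every $\gamma_0\ge\|x\|_\infty^2$, noiseless EM on $(Z,Zx)$ satisfies the conclusion of Theorem 4.2(a).*

The algorithm knows neither $k$ nor the profile of the magnitudes. If each dyadic interval contains $O(k/\log(m/n))$ magnitudes, then $O(k+\log m)$ measurements suffice.

**Corollary 4.4.** *Let the $k$ non-zero coefficients be independent copies of a random variable $X\neq0$, with $x$ independent of $Z$. Put $r_X=\sup_{c>0}\mathbb E\,\psi(cX^2)$. For every $\eta>0$ and all sufficiently small $\delta$, if $n/m\to\delta$ and*
$$k/n\to\varrho,\qquad 0<\varrho\le(1-\eta)\,\varrho_1(\delta)/r_X,$$
*then noiseless EM with $\gamma_0\ge\|x\|_\infty^2$ converges to $x$ with probability tending to one. Moreover $r_X\le1$, with equality only if $|X|$ is constant.*

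*Proof.* Since $\psi$ has bounded variation, the Glivenko–Cantelli theorem gives $k_*/k\to r_X>0$. For small $\delta$, the term $C_\eta k$ in (4.1) is negligible compared with $r_Xk\log(1/\delta)$, so (2.1) gives the first claim. The function $c\mapsto\mathbb E\,\psi(cX^2)$ is continuous and vanishes at $0$ and $\infty$. It therefore attains its supremum, which equals one only if $cX^2=1$ almost surely. ∎

For Gaussian $X$, numerical integration gives $r_X\approx0.43$. At small sampling ratios, SBL then recovers more than twice as many non-zeros as Basis Pursuit.

### 4.4 Correlated Features

**Theorem 4.5.** *Almost surely on the event of Theorem 4.3, the following holds. Let $W$ be any invertible matrix and $D$ any invertible diagonal matrix, both possibly depending on $Z$. Let $x$ be supported in $\mathcal S$, and suppose $Dx$ satisfies (4.1). Then, for all sufficiently large $\gamma_0$, noiseless EM on $\Phi=WZD$ and $y=\Phi x$ converges linearly to $x$.*

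Since $k_*\le k$, condition (4.1) with $k$ in place of $k_*$ covers all $W$, $D$ and $x$ at once. The theorem includes features drawn from any non-degenerate centered Gaussian law, with or without normalization. It also includes the normalized correlated ensemble $\sum_{p=1}^n p^{-2}u_pv_p^\top$, the type used in the experiments of Ament & Gomes (2021). The required size of $\gamma_0$ depends on the instance, and we do not bound it.

## 5 Conclusion

The original algorithm for SBL performs compressed sensing with the optimal order of measurements. At small sampling ratios it matches Basis Pursuit to first order on flat signals and improves on it for all other laws of the magnitudes.

Several questions remain. We prove no converse to (4.1), so the true threshold may be lower. The constants in the lower-order terms are large. The result with noise keeps $\sigma$ fixed and does not cover learning it from the data.

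## Appendix

### A. One Iteration

Fix a set $\mathcal S\supseteq\operatorname{supp}x$ of size $k$, an integer $d\ge1$, and a sufficiently small $\theta>0$. Put
$$\zeta=\theta^{3/2},\qquad\tau=\theta^{7/4},\qquad\rho=\frac{\delta}{1-\delta}\in[\delta,2\delta],$$
so that $\theta^2\ll\tau\ll\zeta\ll\theta$. In Appendices A and B, $\Phi$ is a spread tight frame with
$$|G_{jj}-1|\le\theta^2\ \text{ for all }j,\qquad \|G_{UU}-I\|\le\theta\ \text{ whenever }|U\setminus\mathcal S|\le2d. \tag{A.1}$$
Let $\vartheta\le\theta$ be the maximum of $\|G_{T\mathcal S}\|$ over $T\subseteq\mathcal S^c$ with $|T|\le d$.

At a given iteration, define
$$a=\max_jA_j,\qquad \frac1{s(a)}=\sigma^2+\frac1{\rho a},\qquad w_j=\gamma_j-\frac1{A_j}\ge0,$$
$$\omega_j=\frac{q_j}{s_j}-x_j,\qquad f_j=\frac{|x_j|\,\alpha_j}{\alpha_j+s_j}.$$
Here $\omega_j$ is the interference seen by feature $j$, and $f_j$ is its unexplained coefficient. Call the iteration *regular* if both of the following hold.

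- **(R1)** $\max_jA_j\le(1+\zeta)\min_jA_j$.
- **(R2)** Some $H\supseteq\mathcal S$ with $|H\setminus\mathcal S|\le d$ satisfies $\delta a\,\big\|\sum_{j\notin H}w_j\varphi_j\varphi_j^\top\big\|\le\tau$.

Iteration $0$ is regular.

**Lemma A.1.** *At a regular iteration:*

*(i) $\max_js_j\le(1+\zeta)\min_js_j$, and $|s_j/s(a)-1|\le C_1\zeta$ for an absolute constant $C_1$. In particular, (R1) holds at the next iteration.*

*(ii) For all $T\subseteq\mathcal S^c$ with $|T|\le d$,*
$$\begin{aligned}
\|\omega_{\mathcal S}\|&\le C\theta\|f\|+C\|\epsilon\|,\\
\|\omega_T\|&\le\big((1+3\delta)\vartheta+C\zeta\big)\|f\|+C\|\epsilon\|,\\
\sqrt\delta\,\|\omega\|+\|\mu-x\|&\le C\|f\|+C\|\epsilon\|.
\end{aligned}$$

*Proof.* Write $s=s(a)$, and set $1/b=\sigma^2+1/(\delta a)$ and $v_j=a/A_j-1\in[0,\zeta]$. Then $b\le\delta a$ and $1/s=1/b-1/a$, so $b\le s\le2b$. Tightness gives
$$b\,\mathbf C=I+V+L+b\sum_{j\in H}w_j\varphi_j\varphi_j^\top, \tag{A.2}$$
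where
$$0\preceq V=\frac ba\sum_jv_j\varphi_j\varphi_j^\top\preceq\zeta I,\qquad 0\preceq L=b\sum_{j\notin H}w_j\varphi_j\varphi_j^\top\preceq\tau I.$$

*(i)* Fix $j$ and let $\tilde s_j=\varphi_j^\top(\mathbf C-w_j\varphi_j\varphi_j^\top)^{-1}\varphi_j$. By Sherman–Morrison, $1/\tilde s_j=1/s_j+1/A_j$.

Let $J=H\setminus\{j\}$, and let $B$ be $I+V+L$ with the $j$th term of $L$ removed if present. By (A.2) and the Woodbury identity,
$$0\le\varphi_j^\top B^{-1}\varphi_j-\tilde s_j/b\le g^\top(\Phi_J^\top B^{-1}\Phi_J)^{-1}g,\qquad g=\Phi_J^\top B^{-1}\varphi_j.$$
By (A.1), $\|g\|=O(\theta)$ and the right side is $O(\theta^2)$. Since $B^{-1}=I-V+O(\tau)$,
$$\frac b{\tilde s_j}=1+\frac ba\sum_iv_iG_{ij}^2+O(\tau)=1+O(\zeta). \tag{A.3}$$

Define a stochastic matrix by $\Pi_{jj}=0$ and $\Pi_{ji}=G_{ij}^2/\sum_{l\ne j}G_{lj}^2$. Its denominators equal $G_{jj}/\delta-G_{jj}^2=(1+O(\theta^2))/\rho$. Subtracting $1/A_j=(1+v_j)/a$ from $1/\tilde s_j$ cancels the term $i=j$ up to the error, and leaves
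$$\frac s{s_j}=1+\frac s{\rho a}(\Pi v)_j+O(\tau),\qquad \frac s{\rho a}\le1.$$
Because $\Phi$ is spread, any two rows of $\Pi$ share at least $m/3$ positions where both are at least $1/(200m)$. The entries of $\Pi v$ thus lie in $[0,\zeta]$ and differ by at most $(1-1/600)\zeta$. As $\tau\ll\zeta$, both bounds in (i) follow. Adding $s_i\le(1+\zeta)s_j$ to $A_i\le(1+\zeta)A_j$ gives (R1) at the next iteration.

*(ii)* Let $Q=\Phi^\top\mathbf C^{-1}y$. Put $\nu_j=w_jQ_j$ for $j\in H$ and $\nu_j=0$ otherwise. The vector $e=x-\nu$ is supported in $H$. By (A.2),
$$\mathbf C^{-1}y=b\,r,\qquad r=(I+V+L)^{-1}(\Phi e+\epsilon).$$
We have $q_j/s_j=Q_j(1/s_j+\gamma_j)=Q_j(1/\tilde s_j+w_j)$. For $j\notin H$, the bound on $L$ gives $bw_j\le2\tau$. Together with (A.3), this shows that for every $j$,
$$\omega_j=(1+O(\zeta))\,\varphi_j^\top r-e_j. \tag{A.4}$$
Let $\Omega$ be the maximum of $\|\omega_T\|$ over the sets $T$ in the statement. Since $\|r-\Phi e\|\le C\zeta\|e\|+\|\epsilon\|$, (A.1) yields
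$$\|\omega_{\mathcal S}\|\le C\theta\|e\|+C\|\epsilon\|,\qquad \Omega\le\vartheta\|e_{\mathcal S}\|+\theta\|e_{H\setminus\mathcal S}\|+C\zeta\|e\|+C\|\epsilon\|. \tag{A.5}$$

For $j\in H$ we have $\nu_j=c_j(x_j+\omega_j)$, where
$$c_j=\frac{w_j}{1/s_j+\gamma_j}\in[0,1],\qquad 1-c_j=\Big(1+\frac{s_j}{A_j}\Big)\frac{\alpha_j}{\alpha_j+s_j}.$$
By (i), $s_j/A_j\le3\delta$. Therefore
$$\|e_{\mathcal S}\|\le(1+3\delta)\|f\|+\|\omega_{\mathcal S}\|,\qquad\|e_{H\setminus\mathcal S}\|\le\Omega. \tag{A.6}$$
Combining (A.5) and (A.6) gives first $\|e\|\le C\|f\|+C\|\epsilon\|$, and then $\|\omega_{\mathcal S}\|+\Omega\le C\theta\|f\|+C\|\epsilon\|$. Substituting once more, and using $\theta^2\le\zeta$, gives the stated bound on $\Omega$.

The bound on $\|\omega\|$ follows from (A.4) and $\|\Phi\|=\delta^{-1/2}$. On $H$, (3.1) gives $|\mu_j-x_j|\le f_j+|\omega_j|$. Off $H$ we have $\mu_j=(b/A_j+bw_j)\varphi_j^\top r$, so
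$$\sum_{j\notin H}\mu_j^2\le C\delta^2\|\Phi^\top r\|^2+C\tau\,r^\top Lr\le C\|r\|^2.$$
This proves the last bound. ∎

### B. One Feature

Suppose that iterations $0,\dots,t-1$ are regular, and let $a_u$ be the value of $a$ at iteration $u$. Put $\bar s_u=(1+C_1\zeta)s(a_u)$ and $\pi_u=\bar s_u/a_u$. Then $\bar s_u$ is non-decreasing, $\pi_u$ is non-increasing, and $\pi_u\le3\delta$. Given $\kappa>0$, Lemma A.1(i) shows that for small enough $\theta$, all $j$ and all $u<t$,
$$s_j(u)\in[(1-\kappa)\bar s_u,\bar s_u],\qquad a_{u+1}-a_u\in[(1-\kappa)\bar s_u,\bar s_u],\qquad\bar s_{u+1}\le(1+\pi_u)\bar s_u. \tag{B.1}$$
Define
$$\mathcal E_j=\sum_{u<t}\bar s_u^2f_j(u)^2,\qquad\mathcal P_j=\sum_{u<t}\bar s_u^2\,\omega_j(u)^2.$$

**Lemma B.1.** *Suppose $a_0x_j^2\le1$.*

*(a) If $\theta$ is below an absolute constant, then $\mathcal E_j\le Ca_t+C\mathcal P_j$.*

*(b) Let $0<\eta\le1$, $\sigma=0$ and $\delta\le10^{-4}\eta^4$. If $\theta$ is below a constant depending on $\eta$, then*
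$$\mathcal E_j\le(1+C\eta)\,a_t\,\psi(\bar s_tx_j^2/2)+C_\eta\mathcal P_j.$$

*Proof.* The claims are trivial if $x_j=0$. Otherwise, by scaling and a change of sign, assume $x_j=1$. We use the parameters
$$(\kappa,\Lambda,\lambda)=\Big(\frac1{100},\,400,\,\frac12\Big)\ \text{ in (a)},\qquad(\kappa,\Lambda,\lambda)=\Big(\frac\eta{100},\,2+\eta,\,\frac\eta{10}\Big)\ \text{ in (b)}.$$
Within a step, write $s=\bar s_u$, $\pi=\pi_u$, $\alpha=\alpha_j(u)$ and $h=(1-4\kappa)s^2$.

Call step $u<t$ *good* if $|\omega_j(u)|\le\kappa$, and *bad* otherwise. Then
$$\mathcal B:=\sum_{u\text{ bad}}\bar s_u^2\le\kappa^{-2}\mathcal P_j.$$
Every step has $\alpha^+\le\alpha+s$. A good step has $q_j^2\ge h$, so by (3.1),
$$\alpha^+\le F(\alpha):=\frac{(\alpha+s)^2}{\alpha+s+h}.$$
Let $u_1$ be the first $u\le t$ with $\bar s_u\ge\Lambda$, or $u_1=t$ if there is none. Steps before $u_1$ are *early*, and the remaining steps are *late*. Since $\bar s_0\le3\delta<\Lambda$, we have $\bar s_{u_1}\le(1+3\delta)\Lambda$.

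*Late steps.* The increasing map $F$ has the fixed point $\ell(s)=s^2/(h-s)$. Put $\xi=(\alpha-\ell(s))_+$. The function $\alpha\mapsto s\alpha/(\alpha+s)$ is increasing, $1$-Lipschitz and at most $s$, and it equals $1/(1-4\kappa)$ at $\ell(s)$. Hence
$$sf_j\le\frac1{1-\kappa}\Big(\frac1{1-4\kappa}+\min(\xi,s)\Big). \tag{B.2}$$
Let $\tilde\xi=(\alpha^+-\ell(s))_+$. We claim that a good step satisfies
$$(1+\pi)\tilde\xi\le\xi-\lambda\min(\xi,s). \tag{B.3}$$
This is clear if $\xi=0$. Otherwise, direct calculation gives $\tilde\xi\le F(\ell+\xi)-\ell=\xi-\Delta$, where
$$\frac1\Delta=\frac1{h-s}+\Big(\frac h{h-s}\Big)^2\frac1\xi.$$
We also have $\pi\le3/2$, and $\pi\xi\le s$ because $\alpha\le a_u$.

- In case (a), $h\ge384s$. If $\xi\le10s$, then $\Delta\ge0.9\xi$, so $(1+\pi)\tilde\xi\le\xi/4$. If $\xi>10s$, then $\Delta\ge9s$, so $(1+\pi)\tilde\xi\le\xi-\Delta+\pi\xi\le\xi-8s$.
- In case (b), $h-s\ge(1+0.8\eta)s$ and $h/(h-s)\le2$. If $\xi\ge100s/\eta$, then $\Delta\ge(1+0.4\eta)s$, so $\Delta-\pi\xi\ge0.4\eta s$. Otherwise $\Delta\ge\min(\xi,s)/5$, while $\pi\xi\le(300\delta/\eta)\min(\xi,s)\le\min(\xi,s)/10$.

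This proves (B.3). On a bad step, $\tilde\xi\le\xi+s$, so $(1+\pi)\tilde\xi\le\xi+4s$.

For $s\ge2$ we have $|\ell'(s)|\le C/s^2$, and therefore $\bar s_{u+1}|\ell(\bar s_{u+1})-\ell(\bar s_u)|\le C\delta$. Every late step thus satisfies
$$\bar s_{u+1}\xi_{u+1}\le\bar s_u\xi_u-\lambda\min(\xi_u,\bar s_u)^2+5\bar s_u^2\,\mathbf 1_{\{u\text{ bad}\}}+C\delta.$$
Sum this inequality, and square (B.2) using $(p+p')^2\le(1+\kappa)p^2+(1+1/\kappa)p'^2$. The result is
$$\sum_{u\text{ late}}\bar s_u^2f_j(u)^2\le\Big(1+C\kappa+\frac{C\delta}{\lambda\kappa}\Big)(t-u_1)+\frac C{\lambda\kappa}\big(\bar s_{u_1}\alpha_j(u_1)+\mathcal B\big). \tag{B.4}$$

*Proof of (a).* By (B.1), $\sum_{u<t}\bar s_u\le2a_t$. Since $f_j\le1$, the early steps contribute at most $2\Lambda a_t$. In (B.4) we have $t-u_1\le2a_t$ and $\alpha_j(u_1)\le a_t$. This proves (a).

*Proof of (b).* Now $\pi\in[\delta,3\delta]$ is constant, and $\bar s_{u+1}-\bar s_u\in[(1-\kappa)\pi\bar s_u,\pi\bar s_u]$. Telescoping $\bar s_u^2$ and $\log\bar s_u$ gives
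$$\sum_{u\text{ early}}\bar s_u^2\le(1+C\eta)\frac{\min(\bar s_t,2)^2}{2\pi},\qquad t-u_1\le(1+C\eta)\frac{\log_+(\bar s_t/2)}\pi.$$
The two right sides add up to $(1+C\eta)a_t\psi(\bar s_t/2)$. This finishes the proof if there are no late steps. Otherwise it remains to bound $\alpha_j(u_1)$.

Put $z_u=\bar s_u-(1-5\kappa)\bar s_u^2$. In an early step $h\le9$, so $F(\alpha)\le\alpha+z_u$ whenever $\alpha\ge9/\kappa$. Every early step therefore satisfies
$$\alpha^+\le\max\big(12/\kappa,\ \alpha+z_u+\bar s_u^2\,\mathbf 1_{\{u\text{ bad}\}}\big).$$
For every $v\le u_1$, telescoping and $\bar s_{u_1}\ge2+\eta$ give
$$\sum_{v\le u<u_1}z_u\le\frac{\bar s_{u_1}-\bar s_v}\pi\Big(\frac1{1-\kappa}-(1-5\kappa)\frac{\bar s_{u_1}+\bar s_v}{2+\pi}\Big)\le0.$$
Since $\alpha_j(0)\le1$, it follows that $\alpha_j(u_1)\le12/\kappa+\mathcal B$. The last term of (B.4) is then at most $C\eta^{-3}+C_\eta\mathcal P_j$. Finally, $\eta^{-3}\le\eta/\pi\le\eta\,a_t\psi(\bar s_t/2)$ and $\delta/(\lambda\kappa)\le\eta$. This proves (b). ∎

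### C. Random Frames

We use two standard facts.

- For a fixed unit vector $z$ and $0<p\le1$, we have $\mathbb P(|\|\Phi_Zz\|^2-1|>p)\le2e^{-cnp^2}$ (Dasgupta & Gupta, 2003).
- The singular values of an $l\times l'$ standard Gaussian matrix with $l\ge l'$ lie in $\sqrt l\pm(\sqrt{l'}+p)$, except with probability $2e^{-p^2/2}$ (Davidson & Szarek, 2001).

In this appendix $\Phi=\Phi_Z$. The first fact and a net argument give, for each fixed $U$,
$$\mathbb P(\|G_{UU}-I\|>p)\le2e^{C|U|-cnp^2}. \tag{C.1}$$
A union bound yields any prescribed restricted isometry constant of order $3k$, with exponentially small failure probability, once $n$ is a large enough multiple of $k\log(em/k)$.

*Spread.* The law of $G$ is invariant under orthogonal conjugation. The direction of $(G_{ij})_{i\ne j}$ is therefore that of a standard Gaussian vector $g\in\mathbb R^{m-1}$. If $|G_{jj}-1|\le0.01$, its squared length is $G_{jj}/\delta-G_{jj}^2\ge0.45m/n$. Except with probability $Ce^{-cm}$, we have $\|g\|^2\le1.5m$, and $|g_i|\ge0.2$ for at least $2m/3$ indices. Those indices satisfy $G_{ij}^2\ge1/(100n)$. A union bound over $j$ proves the last sentence of Theorem 4.2.

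**Lemma C.1.** *Fix a small $\eta>0$ and $0<\theta\le\eta$. Let $d=\lfloor c_1\theta^2n/\log(1/\delta)\rfloor$, where $c_1$ is a small absolute constant. Suppose that $\delta$ and $(k+\log m)/n$ are sufficiently small in terms of $\eta$ and $\theta$. Then, with probability at least $1-e^{-c(\eta,\theta)n}$, the frame $\Phi_Z$ is spread, satisfies (A.1), and obeys*
$$\vartheta^2\le(1+C\eta)\frac{2d\log(1/\delta)}n,\qquad \delta\|\Phi_T\|^2\le C\Big(\delta+\sqrt{|T|/m}\Big)\ \text{ for all }T. \tag{C.2}$$

*Proof.* The assumptions give $d\ge1$, $d\log(1/\delta)\asymp c_1\theta^2n$ and $\log(em/d)\le(1+\eta)\log(1/\delta)$. Condition (A.1) follows from (C.1) by union bounds over the $m$ columns and the at most $(em/d)^{2d}$ maximal sets $U$. The spread property was shown above.

The column space of $G_{\mathcal S^c\mathcal S}$ is distributed as that of an $(m-k)\times k$ Gaussian matrix $Y$. Also $\|G_{\mathcal S^c\mathcal S}\|^2\le(1+\theta)/\delta$. We can thus couple $Y$ with $G$ so that
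$$\|G_{T\mathcal S}\|^2\le\frac{1+\theta}\delta\cdot\frac{\|Y_T\|^2}{\sigma_{\min}(Y)^2},$$
where $Y_T$ consists of the rows indexed by $T$. With the required probability, $\sigma_{\min}(Y)^2\ge(1-\eta)m$ and, for all $|T|=d$,
$$\|Y_T\|\le\sqrt d+\sqrt k+\sqrt{2(1+\eta)d\log(em/d)}.$$
The first two terms sum to at most $\eta$ times the third. This gives the bound on $\vartheta$.

Finally, $\delta\|\Phi_T\|^2\le\|Z_T\|^2/\sigma_{\min}(Z)^2$. Except with probability $Ce^{-n/2}$, we have $\sigma_{\min}(Z)^2\ge m/4$ and $\|Z_T\|^2\le C(n+|T|\log(em/|T|))$ for all non-empty sets $T$ of columns. Now use $p\log(e/p)\le2\sqrt p$ for $0<p\le1$. ∎

### D. Proof of Theorem 4.2

Take $d=k$, let $\theta$ be a small absolute constant, and require a restricted isometry constant of at most $\theta^2$. Then (A.1) holds. Choose the constant in the lower bound on $\sigma$ so that $\bar s_u\|\epsilon\|^2\le\theta^2k$ for all $u$. This is possible because $\bar s_u\le2/\sigma^2$.

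We show by induction that every iteration is regular. Suppose those before $t$ are, and put $\mathcal E=\sum_{j\in\mathcal S}\mathcal E_j$. Note that $\sum_{u<t}\bar s_u^2\|\epsilon\|^2\le2\theta^2ka_t$. Lemmas B.1(a) and A.1(ii) give $\mathcal E\le Cka_t+C\theta^2\mathcal E$, so $\mathcal E\le Cka_t$.

Outside $\mathcal S$ we have $q_j=s_j\omega_j$. Hence, for $T\subseteq\mathcal S^c$ with $|T|\le k$,
$$\sum_{j\in T}N_j(t)\le\sum_{u<t}\bar s_u^2\|\omega_T(u)\|^2\le C_2\theta^2ka_t,$$
with $C_2$ independent of $\theta$. The set $H=\mathcal S\cup\{j:N_j(t)>C_2\theta^2a_t\}$ therefore has $|H\setminus\mathcal S|<k$.

Condition (R1) holds at time $t$ by Lemma A.1(i). For $j\notin H$, (3.2) gives $w_j\le N_j/(\alpha_jA_j)\le C\theta^2/a_t$. By tightness, the left side of (R2) is at most $C\theta^2\le\tau$. This completes the induction.

Lemma A.1(ii) now yields, for every $t$,
$$\sum_{u<t}\bar s_u^2\,\|\mu(u)-x\|^2\le Cka_t. \tag{D.1}$$

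If $\sigma=0$, then $\bar s_t\ge\delta a_t$ and $(1+\delta/2)a_t\le a_{t+1}\le3a_t$. Keeping only the last term of (D.1) at time $t+1$ gives $\|\mu(t)-x\|^2\le Ck/(\delta^2a_t)$, and hence the bound in (a). Since $s_j\to\infty$, we also have $\gamma_j^+=\mu_j^2+1/(\alpha_j+s_j)\to x_j^2$.

If $\sigma>0$, then $a_u$ grows by a factor of at least $1+\delta/4$ per step while $\rho a_u\sigma^2\le1$. So $\bar s_u\ge1/(2\sigma^2)$ for all $u\ge t$ when $t$ is as in (b). Moreover $a_{2t}\le(1+4t)/\sigma^2$. Inserting these bounds into (D.1) at time $2t$ proves (b). ∎

### E. Proof of Theorem 4.3

By Lemma 3.2 we may take $\Phi=\Phi_Z$. It suffices to treat small $\eta$, with $2+C_3\eta$ in place of $2+\eta$ in (4.1), where $C_3$ is a large absolute constant. We choose constants in this order: $\theta$ small in terms of $\eta$, then $\delta_0$ small in terms of both, and finally the constant $C_\eta$ in (4.1).

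If $\delta\ge\delta_0$, then (4.1) implies $n\ge Ck\log(em/k)$, and Theorem 4.2 applies. Assume $\delta<\delta_0$, and work on the event of Lemma C.1, which does not depend on $x$.

Suppose the iterations before $t$ are regular. Summing Lemma B.1(b) over $\mathcal S$ and applying Lemma A.1(ii) gives
$$\mathcal E\le(1+C\eta)k_*a_t+C'_\eta\theta^2\mathcal E,$$
where $C'_\eta$ does not depend on $\theta$. By the choice of $\theta$,
$$\mathcal E\le(1+C\eta)k_*a_t.$$
The quantity $\sqrt{2d\log(1/\delta)/n}$ is of order $\theta$, whereas $\zeta=\theta^{3/2}$. So the term $C\zeta$ in Lemma A.1(ii) is absorbed in the bound (C.2) on $\vartheta$. For $T\subseteq\mathcal S^c$ with $|T|=d$, we obtain
$$\sum_{j\in T}N_j(t)\le(1+C\eta)\frac{2d\log(1/\delta)}n\,k_*a_t\le(1-\eta)\,d\,a_t,$$
where the last step uses the assumption on $n$. Thus $H=\mathcal S\cup\{j:N_j(t)>(1-\eta)a_t\}$ has $|H\setminus\mathcal S|<d$.

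Condition (R1) holds at time $t$ by Lemma A.1(i). For $j\notin H$, (3.2) gives $\alpha_j\ge\eta a_t/2$, and so $w_j\le4N_j/(\eta a_t^2)$. Lemma A.1(ii) also gives
$$\sum_{j\notin\mathcal S}N_j(t)\le C\mathcal E/\delta\le C(k/n)\,m\,a_t.$$
The sets $T_p=\{j\notin H:N_j>pa_t\}$ therefore satisfy $|T_p|/m\le Ck/(np)$, and they are empty for $p\ge1$. By (C.2),
$$\delta a_t\Big\|\sum_{j\notin H}w_j\varphi_j\varphi_j^\top\Big\|\le\frac4\eta\int_0^1\delta\|\Phi_{T_p}\|^2\,dp\le\frac C\eta\Big(\delta+\sqrt{k/n}\Big)\le\tau.$$
This is (R2), so every iteration is regular. Since $k_*\le k$, (D.1) holds, and the conclusion follows as in Appendix D. ∎

### F. Proof of Theorem 4.5

By Lemma 3.2, it suffices to study $\Phi_Z$ with signal $Dx$ and initial precisions $\alpha^\circ/\gamma_0$, where $\alpha_j^\circ=D_{jj}^{-2}$. The proofs above use only two properties of the initialization:
$$\max_j\alpha_j\le(1+\zeta)\min_j\alpha_j,\qquad\max_j\alpha_j\cdot\|Dx\|_\infty^2\le1. \tag{F.1}$$
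We show that (F.1) holds at some iteration, from which those proofs can then be started.

Let $\mathcal F(\alpha)=(\alpha_j+s_j(\alpha))_j$ be the EM map for $y=0$. It is continuous, order-preserving and homogeneous of degree one. Hence it does not increase Hilbert's projective distance
$$\operatorname{dist}(\alpha,\alpha')=\max_{i,j}\log\frac{\alpha_i\alpha_j'}{\alpha_j\alpha_i'}.$$
Along its orbits $w=0$, and the proof of Lemma A.1(i) also works with $\zeta/2$ in place of $\zeta$. The coordinates of $\mathcal F^t(\mathbf 1)$ therefore stay within a factor $1+\zeta/2$ of each other.

Suppose $\alpha\le\alpha'$, with strict inequality exactly on a non-empty proper subset $I$. The inequality remains strict on $I$ after applying $\mathcal F$. For $j\notin I$, convexity of the matrix inverse gives
$$s_j(\alpha')-s_j(\alpha)\ge\sum_{i\in I}\Big(\frac1{\alpha_i}-\frac1{\alpha_i'}\Big)\big(\varphi_i^\top\mathbf C_{-j}^{-1}\varphi_j\big)^2,$$
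with $\mathbf C$ evaluated at $\alpha$. If the right side vanished for all $j\notin I$, then $\Phi_I^\top\mathbf C^{-1}\Phi_{I^c}=0$. This is impossible, because almost surely any $n$ columns are independent, and one of $I$ and $I^c$ has at least $n$ elements. So the set of strict inequalities grows at each step until it contains every index. It follows that $\mathcal F^m$ strictly decreases the distance between non-proportional vectors.

The orbits of $\mathbf 1$ and $\alpha^\circ$ lie in a compact set of rays, and their distance decreases to a limit. The map $\mathcal F^m$ preserves the distance of any subsequential limit pair, so this limit is zero. Fix $t$ such that the coordinates of $\mathcal F^t(\alpha^\circ)$ are within a factor strictly less than $1+\zeta$ of each other.

The rescaled iterates $\gamma_0\alpha(u)$ follow EM from $\alpha^\circ$ with data $y/\sqrt{\gamma_0}$. By continuity, $\gamma_0\alpha(t)\to\mathcal F^t(\alpha^\circ)$ as $\gamma_0\to\infty$. Thus (F.1) holds at iteration $t$ for all large $\gamma_0$. ∎
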